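# Unique (K-means) clusterings can be hard to find (up to the threshold 1 − 2/π)

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Uniqueness of good clusterings is measured by one dimension-free number, the slope of the cost around its minimum.
- For two equal clusters, the boundary between the easy and the difficult regime is at slope $1-2/\pi$.
- Below the boundary, no efficient algorithm is guaranteed to beat random guessing, unless the randomized Exponential Time Hypothesis fails.
- The same constant gives a sharp threshold for any number of equal clusters, stated in terms of the residuals.

**Abstract**

Suppose that all the good clusterings of a data set are close to one clustering $X$. Can $X$ then be found? We define the slope $\kappa$ of $X$ as the rate at which the K-means cost grows with the $\chi^2$ distance from $X$, in units of the variance that $X$ explains. For two clusters of equal size and $\kappa>1-2/\pi$, a polynomial time algorithm finds a clustering correlated with $X$, and the error can be made at most $4(1-\kappa)$. Our main result is that this constant is exact. For every $\kappa<1-2/\pi$ and every number of clusters, no polynomial time algorithm does better than chance on all data of slope at least $\kappa$, assuming the randomized Exponential Time Hypothesis. The proof uses Fourier analysis and additive combinatorics to control the cost of every clustering of the hard data sets.

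*Keywords:* K-means clustering, Clusterability, Stability, Computational threshold, Model free

## 1. Motivation

Minimizing the K-means cost is NP-hard, but it is widely believed that the hard instances are those with no clustering worth finding [2, 8]. Meilă [19] describes an "easy" regime, in which the cost has one deep well, and a "difficult" regime containing the worst cases. She proves that a clustering whose cost is close enough to the spectral lower bound, relative to the eigengap, is unique up to small perturbations. This paper examines the premise of that picture. If the well is deep and unique, is the problem easy?

The answer depends on the unit of depth. If every distant clustering costs a fixed percentage more than the optimum, the answer is yes [1]. In high dimensions this hypothesis is rarely met, because each noisy coordinate adds to the cost of all clusterings alike. The bounds in [19] avoid this defect by measuring cost differences on the scale of the leading eigenvalues, which is the scale of the variance *explained* by the clustering.

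We answer the question on this scale. For two equal clusters, the easy regime begins exactly when the slope of the well exceeds $1-2/\pi\approx0.363$, where noiseless data have slope 1. The algorithm is a short application of a known rounding method. The substance of the paper is the matching lower bound, which requires hard instances with a single well that is steep in every direction and at every distance.

Section 2 gives the definitions and previews the results. Section 3 treats the easy side, and Section 4 proves the main theorem. Section 5 covers more than two clusters and the Normalized Cut. Sections 6 and 7 discuss earlier work and the limits of our results. The longer proofs are in the Appendix.

## 2. Definitions and representations

The data are the $n$ rows of a matrix $Z$, centered so that $Z^\top\mathbf 1=0$, with Gram matrix $A=ZZ^\top$. A clustering into nonempty sets $C_1,\dots,C_K$ is identified with the $n\times K$ matrix $X$ whose columns are $\mathbf 1_{C_k}/\sqrt{|C_k|}$. It is *balanced* if all its clusters have size $n/K$. We write $P=XX^\top$ and $J=\mathbf 1\mathbf 1^\top/n$; both are orthogonal projections. The number $K$ is fixed.

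### 2.1. Two distances between clusterings

The misclassification error $d(X,X')$ is the smallest fraction of points on which $X$ and $X'$ disagree, over all matchings of their labels. It never exceeds $1-1/K$, the error of random guessing. We say that $X'$ is *$\alpha$-informative* about $X$ if $d(X,X')\le 1-1/K-\alpha$.

The normalized $\chi^2$ distance is
$$\Delta(X,X')=\frac{K-\|X^\top X'\|_F^2}{K-1}=\frac1{K-1}\sum_{k}\frac{\|(I-P)\mathbf 1_{C'_k}\|^2}{|C'_k|}.\tag{1}$$
It is 0 for identical clusterings and 1 for independent ones. The two distances are locally equivalent [18].

### 2.2. The K-means cost and its slope

The K-means cost is $\mathcal D(X)=\operatorname{tr}A-\mathcal B(X)$, where $\mathcal B(X)=\operatorname{tr}PA$ is the between-cluster sum of squares. If $\mathcal B(X)>0$, the *slope* of $X$ is
$$\kappa(X)=\min_{X'\ne X}\frac{\mathcal D(X')-\mathcal D(X)}{\mathcal B(X)\,\Delta(X,X')}.\tag{2}$$
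A slope $\kappa>0$ says that good clusterings are unique: $X$ is the only optimum, and every $X'$ with $\mathcal D(X')\le\mathcal D(X)+\epsilon\mathcal B(X)$ has $\Delta(X,X')\le\epsilon/\kappa$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $A$. Every clustering costs at least $\mathcal D^*=\operatorname{tr}A-\sigma_1-\dots-\sigma_{K-1}$. If $X$ attains this bound, Theorem 1 of [19] gives $\kappa(X)\ge(K-1)(\sigma_{K-1}-\sigma_K)/\mathcal B(X)$. The slope is thus the quantity that an eigengap certifies. It can also be large when there is no eigengap.

### 2.3. The complexity assumption

The randomized Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

We use two known reductions. By the isolation lemma [7], ETH fails if formulas with at most one satisfying assignment can be decided in randomized time $O(2^{\delta N})$ for every $\delta>0$. By the sparsification lemma [14], for every $\delta>0$ a 3-CNF formula can be rewritten, in time $2^{\delta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\delta N}$ 3-CNF formulas on the same variables with $O_\delta(N)$ clauses each. Together they give the following.

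**Fact 1.** *Under ETH, no randomized algorithm decides in time $2^{o(N)}$ the 3-CNF formulas that have $O(N)$ clauses and at most one satisfying assignment.*

### 2.4. Summary of results

Let $\kappa_c=1-2/\pi$.

> **Imprecise version of Theorem 1.** *If a balanced 2-clustering has slope above $\kappa_c$, an informative clustering can be found in polynomial time.*

> **Imprecise version of Theorem 2.** *For any $K$ and any $\kappa<\kappa_c$, it is ETH-hard to find an informative clustering in data that have a balanced clustering of slope at least $\kappa$.*

Theorem 4 gives matching statements for every $K$, with a discrete analog of $\sigma_K/\sigma_{K-1}$ in place of the slope.

## 3. A clustering with slope above 1 − 2/π can be approximated

We use Nesterov's rounding method [22]. Maximize $\operatorname{tr}AR$ over positive semidefinite matrices $R$ with unit diagonal, and call the maximum $\mathrm{SDP}$. Let $s\in\{\pm1\}^n$ be the signs of a normal vector whose covariance is the maximizer $R$. Then
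$$\mathrm E\,ss^\top=(2/\pi)\arcsin[R]\succeq(2/\pi)R,$$
with the arcsine taken entrywise. Also $s^\top As\le\mathrm{SDP}$ always. Hence, with probability at least $0.99$, the best of $O(1/\epsilon)$ trials has value at least $(2/\pi-\epsilon)\,\mathrm{SDP}$.

If $X$ is balanced, $R=n(P-J)/(K-1)$ is feasible. The best trial $\hat s$ therefore satisfies
$$\hat s^\top A\hat s\ge(2/\pi-\epsilon)\,\frac{n\,\mathcal B(X)}{K-1}.\tag{3}$$

**Theorem 1.** *Let $X$ be a balanced 2-clustering with $\kappa(X)\ge\kappa$, where $\kappa_c<\kappa\le1$. Let $\hat s$ satisfy (3) with $\epsilon<\min(0.1,\kappa-\kappa_c)$. The clusterings $\hat X$ and $\tilde X$ given by the signs of $\hat s$ and of $A\hat s$ satisfy*
$$d(X,\hat X)\le\frac12-\frac12\sqrt{\frac{\kappa-\kappa_c-\epsilon}{\kappa}},\qquad d(X,\tilde X)\le4(1-\kappa).$$

The proof is in the Appendix.

## 4. A clustering with slope below 1 − 2/π can be hidden

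**Theorem 2.** *Assume ETH, and fix $K\ge2$ and $\epsilon,\alpha>0$. Consider the rational data sets that have a balanced K-clustering $X$ with*
$$\kappa(X)\ge1-2/\pi-\epsilon\qquad\text{and}\qquad\mathcal D(X)=\mathcal D^*.$$
*No randomized polynomial time algorithm returns, on each such data set, an $\alpha$-informative clustering with probability at least $1/2$.*

The proof has three steps. First we encode the solution of a formula as a linear subspace $U$ over a finite field. Next we compute, without knowing $U$, a space of real functions that contains $\mathbf 1_U$ and in which every function orthogonal to $\mathbf 1_U$ is spread out. Finally we turn this space into a data set, so that $\mathbf 1_U$ becomes a clustering and the spread functions become nearly normal noise.

### 4.1. From a formula to a subspace

Take a 3-CNF formula with $N$ variables and $O(N)$ clauses. Write each literal as $w$ or $1-w$, with $w\in\{0,1\}$. Replace the clause with literals $l_1,l_2,l_3$ by the equation
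$$l_1+l_2+l_3=1+b+2b',$$
where $b,b'\in\{0,1\}$ are new unknowns. The solutions correspond one to one to the satisfying assignments. The two sides differ by at most 4, so we may read the equations in $\mathbb F=\mathbb F_p$. Here $p\ge7$ is a large prime that will not depend on $N$.

Let $t=\lceil N^{1/11}\rceil$. Arrange the unknowns in an $\ell\times t$ matrix $\Gamma$ over $\mathbb F$, with $\ell=O(N/t)$, and add equations that set the spare entries to 0. To each constraint we attach a monomial $\mathfrak m$ in $u\in\mathbb F^t$ and a form $R(u,u')$, $u'\in\mathbb F^\ell$, both of degree 5:

- for $\sum_{\nu=1}^5a_\nu\Gamma_{j_\nu i_\nu}=a_0$, take $\mathfrak m=u_{i_1}\cdots u_{i_5}$ and $R=\sum_\nu a_\nu u'_{j_\nu}(\mathfrak m/u_{i_\nu})-a_0\mathfrak m$;
- for $\Gamma_{ji}^2=\Gamma_{ji}$, take $\mathfrak m=u_i^5$ and $R=u_i^3(u'_j)^2-u_i^4u'_j$.

In both cases, the constraint holds exactly when the coefficient of $\mathfrak m$ in $R(u,\Gamma u)$ is zero.

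Divide the constraints into $O(t^5)$ batches, so that batch $e$ has at most $\ell$ constraints, all with the same monomial $\mathfrak m_e$. Let $R_e(u,u')\in\mathbb F^\ell$ list the forms of batch $e$, padded with zeros. There are $t'=O(t^{10})$ pairs $(e,\mathfrak m)$ in which $\mathfrak m\ne\mathfrak m_e$ is a monomial of degree 5. Let $M_e(u)\in\mathbb F^{t'}$ have entry $\mathfrak m(u)$ at each pair $(e,\mathfrak m)$, and zeros at the pairs of other batches.

Put $m=t+t'+2\ell=O(N^{10/11})$. We write points of $\mathbb F^{2m}$ as $v=(x,y)$, where $x=(x_1,\dots,x_4)$ and $y=(y_1,\dots,y_4)$ lie in $\mathbb F^t\times\mathbb F^\ell\times\mathbb F^{t'}\times\mathbb F^\ell$. Let $Q(v)=x^\top y$. For an $\ell\times t'$ matrix $\Theta$, define
$$U(\Gamma,\Theta)=\{y_1=-\Gamma^\top x_2,\ \ y_2=\Gamma x_1,\ \ y_3=-\Theta^\top x_4,\ \ y_4=\Theta x_3\}.$$
This is a subspace of dimension $m$ on which $Q$ vanishes. We use two families of bijections of $\mathbb F^{2m}$:

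- for $\lambda\ne0$, $T_\lambda$ multiplies $x_i$ by $\lambda^{\gamma_i}$ and $y_i$ by $\lambda^{-\gamma_i}$, where $\gamma=(1,-1,2,-2)$;
- $\tau_e$ adds $M_e(x_1)$ to $x_3$ and $R_e(x_1,y_2)$ to $y_4$, and fixes the other coordinates.

Each $\tau_e$ has degree at most 5, and $\tau_e^p$ is the identity. Each $T_\lambda$ preserves every $U(\Gamma,\Theta)$.

**Lemma 1.** *(i) Let $H=\{(x,\Lambda x):x\in\mathbb F^m\}$. If $Q$ vanishes on $H$, and $T_\lambda H=H$ for some $\lambda$ of multiplicative order greater than 4, then $H$ is of the form $U(\Gamma,\Theta)$.*

*(ii) If $\Gamma$ satisfies the constraints, exactly one $\Theta$ makes $U(\Gamma,\Theta)$ invariant under all the $\tau_e$. Otherwise no $\Theta$ does.*

When the formula has exactly one satisfying assignment, we denote the resulting invariant subspace by $U=\{(x,\Lambda x)\}$.

### 4.2. A function space with only one concentrated direction

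Let $q=p^m$, $\omega=e^{2\pi i/p}$ and $[v,v']=x^\top y'+y^\top x'$. The Fourier transform
$$\hat f(v)=q^{-1}\sum_{v'}f(v')\,\omega^{[v,v']}$$
is unitary for the counting measure. Let $\mathcal V$ be the space of functions $f:\mathbb F^{2m}\to\mathbb R$ such that

- (a) $f(\lambda v)=f(v)$ for all $\lambda\neq0$;
- (b) $f(v)=0$ whenever $Q(v)\ne0$;
- (c) $\hat f=f$;
- (d) $f\circ T_\lambda=f$ and $f\circ\tau_e=f$ for all $\lambda$ and $e$.

Given (a), the kernel $\omega^{[v,v']}$ in (c) can be replaced by its average over the nonzero multiples of $v'$, which is 1 or $-1/(p-1)$. Hence $\mathcal V$ is defined by rational linear equations, and a basis can be computed in time $2^{O(m)}$. Since $U$ is its own orthogonal complement for $[\cdot,\cdot]$, we have $\mathbf 1_U\in\mathcal V$.

Write $f_x=f(x,\cdot)$ for the rows of $f$. Each row of $\mathbf 1_U$ has a single nonzero entry. The next theorem says that all orthogonal directions in $\mathcal V$ behave in the opposite way.

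**Theorem 3.** *For every $\eta\in(0,1)$ there is $p_0$ such that the following holds for all primes $p\ge p_0$ and all formulas with exactly one satisfying assignment. If $f\in\mathcal V$ is orthogonal to $\mathbf 1_U$, and $S=\{(x,y):f(x,y)^2>\eta\|f_x\|^2\}$, then*
$$\sum_{v\in S\cup U}f(v)^2\le2\eta\|f\|^2.$$

The proof rests on three lemmas. In them, $f\in\mathcal V$ has norm 1 and $\mu(S)=\sum_{v\in S}f(v)^2$ is the *mass* of $S$. A *cone* is a set closed under multiplication by nonzero scalars. No constant depends on $m$, $f$ or the formula.

**Lemma 2.** *If $S$ is a cone and $g=f\mathbf 1_S$, then*
$$\mu(S)^2\le\mu(S)/p+|\langle g,\hat g\rangle|,\tag{4}$$
$$\mu(S)\le1/p+|S|/q.\tag{5}$$
*Moreover, any set of at most $5q/p$ points has mass at most $7/\sqrt p$.*

Thus a cone needs on the order of $q$ points to carry appreciable mass. At that size it must have linear structure.

**Lemma 3.** *For all $C\ge1$ and $\eta\in(0,1)$ there is $c>0$ such that the following holds for all large $p$. If a cone $S$ has $|S|\le Cq$ and $\mu(S)\ge\eta$, then $\mu(S\cap H)\ge c$ for some subspace $H$ of dimension $m$.*

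A subspace of appreciable mass, in turn, satisfies the constraints exactly.

**Lemma 4.** *For every $c\in(0,1)$ the following holds for all large $p$. Let $H$ be a subspace of dimension $m$ with $\mu(H)\ge c$. Then $Q$ vanishes on $H$, $\tau_eH=H$ for all $e$, and $T_\lambda H=H$ for some $\lambda$ of order greater than 4.*

**Proof of Theorem 3.** Let $\|f\|=1$. For $g=f\mathbf 1_U$ we have $\langle g,\hat g\rangle=q^{-1}(\sum_{v\in U}f(v))^2=0$, because $[\cdot,\cdot]$ vanishes on $U$. By (4), $\mu(U)\le1/p\le\eta$.

The set $S$ is a cone with at most $1/\eta$ points in each row. Suppose that $\mu(S)\ge\eta$. Lemma 3 gives a subspace $H$ of dimension $m$ with $\mu(S\cap H)\ge c$, where $c$ depends only on $\eta$. If the projection of $H$ on the $x$ coordinates were not onto, then $|S\cap H|\le q/(p\eta)$, contradicting (5) for large $p$. So $H$ is the graph of a linear map. Lemmas 4 and 1 now give $H=U$. Then $c\le\mu(U)\le1/p$, which is false for large $p$. □

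### 4.3. From the function space to a data set

Let $r\ge3$ be a constant. We need a family $\Omega$ of $2^{O(m)}$ labelings $\xi:\mathbb F^m\to\{1,\dots,K\}$ such that, for $\xi$ uniform in $\Omega$, the labels $\xi_y$ are uniform and $r$-wise independent. For prime $K$, identify the indices $y$ with distinct elements of a field of characteristic $K$ and size at most $Kq$. Evaluate a random polynomial of degree less than $r$ at these elements and apply a nonzero linear map to $\mathbb F_K$. For general $K$, take a product over its prime factors.

The data points are indexed by the pairs $(x,\xi)\in\mathbb F^m\times\Omega$, so $n=2^{O(m)}$. Let $\mathcal W\subset\mathbb R^n$ be spanned by the vectors
$$h_{f,\psi}(x,\xi)=\sum_yf(x,y)\,\psi(\xi_y),\qquad f\in\mathcal V,\quad\sum_{k=1}^K\psi(k)=0.$$
Let $A$ be the orthogonal projection on $\mathcal W$, and take $Z=A$. These data are centered and rational, and they are computed from the formula in time $2^{O(m)}$.

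The hidden clustering $X$ assigns the point $(x,\xi)$ to cluster $\xi_{\Lambda x}$. It is balanced, and the vectors $h_{\mathbf 1_U,\psi}$ span the range of $P-J$. Hence
$$A=(P-J)+A_\perp,\tag{6}$$
where $A_\perp$ is an orthogonal projection with $A_\perp P=0$. By Theorem 3, the vectors in the range of $A_\perp$ are close to sums of many small terms. The next lemma limits the correlation of such a sum with an indicator.

**Lemma 5.** *For every $\epsilon>0$ there are $r_0$ and $b_0>0$ with the following property. Let $h$ be a finite sum of centered, $r_0$-wise independent random variables, each bounded in absolute value by $b_0$, with $\operatorname{Var}h\le1$. Then, for every event $S$,*
$$\operatorname{Cov}(h,\mathbf 1_S)\le(\sqrt{2/\pi}+\epsilon)\sqrt{\operatorname{Var}\mathbf 1_S}.$$

**Lemma 6.** *For every $K$ and $\epsilon>0$, if $r$ and $p$ are large enough and the formula has exactly one satisfying assignment, then every set $S$ of data points satisfies*
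$$\|A_\perp\mathbf 1_S\|^2\le(2/\pi+\epsilon)\,\|(I-P)\mathbf 1_S\|^2.\tag{7}$$

### 4.4. Proof of Theorem 2

Choose $r$ and $p\ge4/\alpha$ as in Lemma 6, and suppose that the formula has exactly one satisfying assignment.

*The well is steep.* By (6), $\mathcal B(X)=K-1$. The eigenvalues of $A$ are at most 1, so $\mathcal D(X)=\mathcal D^*$. For any clustering $X'$, Eqs. (1), (6) and (7) give
$$\mathcal D(X')-\mathcal D(X)=(K-1)\Delta(X,X')-\sum_k\frac{\|A_\perp\mathbf 1_{C'_k}\|^2}{|C'_k|}\ge(1-2/\pi-\epsilon)(K-1)\Delta(X,X').$$
Thus the data set is of the kind described in the theorem.

*An informative clustering reveals the assignment.* Suppose that an algorithm returns an $\alpha$-informative clustering. Try all $K!$ ways of naming its clusters. For one of them, the resulting label $L(x,\xi)$ satisfies $\Pr\{L(x,\xi)=\xi_{\Lambda x}\}\ge1/K+\alpha$. Compute
$$a(x,y)=\Pr_\xi\{L(x,\xi)=\xi_y\}-1/K,\qquad Y_x=\{y:a(x,y)\ge\alpha/2\}.$$

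The random vectors $(\mathbf 1\{\xi_y=k\}-1/K)_k$, indexed by $y$, are orthogonal in $L^2(\Omega;\mathbb R^K)$ and have norm at most 1. Their inner products with the unit vector $(\mathbf 1\{L(x,\xi)=k\})_k$ are the numbers $a(x,y)$. Bessel's inequality gives $\sum_ya(x,y)^2\le1$, so $|Y_x|\le4/\alpha^2$. The average of $a(x,\Lambda x)$ is at least $\alpha$, so $\Lambda x\in Y_x$ for at least a fraction $\alpha/2$ of the $x$.

Now draw $m$ pairs $(x,y)$, with $x$ uniform and $y$ uniform in $Y_x$. At each draw, with probability at least $(\alpha/2-1/p)\alpha^2/4\ge\alpha^3/16$, the new $x$ is outside the span of the previous ones and $y=\Lambda x$. If all draws succeed, they determine $\Lambda$, and hence the assignment. After $2^{O(m)}$ repetitions we find the assignment with high probability.

We accept only after checking an assignment, so unsatisfiable formulas are never accepted. The total time is $2^{O(m)}=2^{O(N^{10/11})}$, contradicting Fact 1. □

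The same proof excludes any running time $\exp\{o((\ln n)^{11/10})\}$.

## 5. Extension to K clusters and the Normalized Cut cost

Theorem 2 holds for every $K$, while Theorem 1 is for $K=2$. A related quantity gives a sharp threshold for all $K$.

Subtract from each point the center of its cluster, which leaves the residuals $W=(I-P)Z$. Let $\beta(X)$ be the largest between-cluster sum of squares of a 2-clustering of $W$, and define
$$\rho(X)=\frac{\beta(X)}{\mathcal B(X)/(K-1)}.$$
This is a discrete analog of $\sigma_K/\sigma_{K-1}$. It compares the best split left in the residuals with the average split made by $X$.

**Theorem 4.** *Fix $K\ge2$ and $\rho_0>0$, and consider the data sets that have a balanced K-clustering $X$ with $\rho(X)\le\rho_0$.*

*(i) If $\rho_0<2/\pi$, there is $\alpha>0$ such that, for large $n$, an $\alpha$-informative clustering can be found in randomized polynomial time.*

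*(ii) If $\rho_0>2/\pi$, then under ETH this is impossible for every $\alpha>0$.*

**Proof.** (i) Let $\hat s$ satisfy (3) with $\epsilon<2/\pi-\rho_0$. Let $\varsigma$ be the standard deviation of the $K$ cluster means of $\hat s$. Then $\|(P-J)\hat s\|^2=n\varsigma^2$, and
$$\|Z^\top\hat s\|\le\|Z^\top(P-J)\hat s\|+\|W^\top\hat s\|\le\varsigma\sqrt{n\mathcal B(X)}+\sqrt{n\beta(X)}.$$
With (3), this gives $\varsigma\ge(\sqrt{2/\pi-\epsilon}-\sqrt{\rho_0})/\sqrt{K-1}$. Two of the cluster means differ by at least $2\varsigma$. Matching these two clusters to the two signs of $\hat s$ classifies correctly a fraction at least $(1+\varsigma)/K$ of the points. Splitting off $K-2$ singletons, to obtain $K$ clusters, loses at most $K/n$.

(ii) For the data of Section 4.3, $WW^\top=A_\perp$ and $\mathcal B(X)=K-1$. By (7), $\rho(X)\le2/\pi+\epsilon$, so the proof of Theorem 2 applies. □

Now let a graph have a nonnegative, positive semidefinite similarity matrix $G$, with all degrees equal to $w$. Then $A=G/w-J$ is a centered Gram matrix, and $\mathrm{NCut}(X)=K-1-\mathcal B(X)$; see [19, Eq. (10)]. Define the slope by (2), with NCut in place of $\mathcal D$.

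**Corollary 1.** *On these graphs, the bounds of Theorem 1 hold for the Normalized Cut. Under ETH, no polynomial time algorithm finds an $\alpha$-informative clustering whenever a balanced clustering has slope at least $\kappa_c-\epsilon$.*

**Proof.** The first claim follows from the identity above. For the second, take $G=\mathbf 1\mathbf 1^\top+A$, with $A$ from Section 4.3. It is positive semidefinite and has degrees $n$. It is nonnegative because the entries of an orthogonal projection lie in $[-1,1]$. Its centered Gram matrix is $A/n$, and scaling does not change the slope. □

## 6. Existing work on uniqueness and computation

*Guarantees from stability.* The spectral bounds of [19] and the convex relaxations of [20] certify uniqueness once a good clustering has been found. The algorithms of [1, 23] find a clustering under margins proportional to the total cost. For fixed $K$, the approximation scheme of [16] makes any fixed positive slope sufficient if $\mathcal B(X)/\mathcal D(X)$ is bounded below. Theorem 1 needs no such bound, and Theorem 2 shows that this comes at a price.

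*Hardness of stable instances.* The closest negative result is that of Friggstad et al. [11], whose complexity hypothesis was proved by Paradise [24]. It shows that K-means is hard to solve on $(1+\epsilon_0)$-perturbation resilient instances, for an unspecified $\epsilon_0>0$ and growing $K$. It concerns a different notion of stability and uses a weaker assumption than ours. Theorem 2 applies already to two clusters, rules out even a weakly correlated answer, and has the optimal constant.

*The constant $2/\pi$.* Nesterov's ratio for maximizing a positive semidefinite form over sign vectors was shown to be optimal by Khot and Naor [15] under the Unique Games Conjecture, and by Briët et al. [5] under $\mathrm P\ne\mathrm{NP}$. The use of linear forms and the central limit theorem in Section 4.3 follows this line of work. Those reductions bound the objective on unsatisfiable instances and make no uniqueness claim for satisfiable ones. Bhattiprolu's recent hardness result for sparse vectors in a subspace [3] also concerns the optimal value. Our new ingredient is Theorem 3, which controls every direction of a *satisfiable* instance.

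*Random data.* Hiding clusters among normal directions is familiar from average-case lower bounds [6, 9, 10]. These hold for restricted classes of algorithms, or under lattice assumptions for mixtures with many components.

*Techniques.* Encoding a formula by a linear map with long output vectors is inspired by [13, 17]. Conditions (a)–(c) are the classical symmetries of self-dual codes [21]. The passage from Fourier correlation to linear structure follows Gowers [12], and the last step of Lemma 3 is in the style of the sum-product arguments of [4].

## 7. Discussion

The threshold has a statistical meaning. Splitting a normal population in two explains at most a fraction $2/\pi$ of its variance in one direction. Suppose that the data have many normal directions with the same variance as the direction that separates the clusters. These directions create no competing clustering, since they only lower the slope to $1-2/\pi$. Yet they are enough to hide the true clustering. Above this slope such camouflage is impossible, whatever the distribution of the data.

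In the hard instances, the optimum is unique, the cost rises linearly in every direction, and optimality is verified at once by comparison with $\mathcal D^*$. They are a worst-case counterpart of the intermediate regime observed experimentally in [25] and discussed in [19, Section 9.4], where a good clustering exists but algorithms miss it.

Our results have limits. We locate the slope threshold only for two equal clusters. For $K\ge3$ equal clusters we show that it is at least $\kappa_c$, and the sharp statement is the one for $\rho$. Just above $\kappa_c$, Theorem 1 gives a correlated clustering and not the optimum. The graphs in Corollary 1 are far from block diagonal, so the corollary says nothing about graphs with a small Normalized Cut. Finally, our reduction has subexponential size, and we do not know whether ETH can be replaced by $\mathrm{NP}\ne\mathrm{RP}$.

## Appendix

**Proof of Theorem 1.** Write $\mathcal B=\mathcal B(X)$, let $s^*$ be the sign vector of $X$, and put $\theta=1-\kappa$. Then $Z=s^*u^\top/\sqrt n+W$, where $u=Z^\top s^*/\sqrt n$, $\|u\|^2=\mathcal B$ and $W=(I-P)Z$.

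A 2-clustering $X'$ corresponds to a centered two-valued unit vector $h$, with $\mathcal B(X')=\|Z^\top h\|^2$ and $\Delta(X,X')=\|(I-P)h\|^2$. So (2) gives
$$\|Z^\top h\|^2\le\mathcal B\,(h^\top s^*)^2/n+\theta\mathcal B\,\|(I-P)h\|^2.\tag{A.1}$$
Both sides are homogeneous and unchanged when a constant is added to $h$. Hence (A.1) holds for all vectors with at most two values.

Take $h=\hat s$ and $a=\hat s^\top s^*/n$. Since $\|(I-P)\hat s\|^2\le n(1-a^2)$, Eqs. (3) and (A.1) give $2/\pi-\epsilon\le\theta+\kappa a^2$. The first bound follows from $d(X,\hat X)=(1-|a|)/2$.

For the second bound we may assume $\theta\le1/8$. Expanding (A.1) at $h=\mathbf 1_S$ gives
$$\frac2{\sqrt n}(\mathbf 1_S^\top s^*)(u^\top W^\top\mathbf 1_S)+\|W^\top\mathbf 1_S\|^2\le\theta\mathcal B\,\|(I-P)\mathbf 1_S\|^2.$$
If $S\subset C_k$, replacing $S$ by $C_k\setminus S$ changes the signs of $W^\top\mathbf 1_S$ and $(I-P)\mathbf 1_S$, but not that of $\mathbf 1_S^\top s^*$. The first term is therefore nonnegative for one of the two sets, and it may be dropped. Splitting a general set between the two clusters, we obtain, for every sign vector $s$,
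$$\|W^\top s\|^2\le2\theta\mathcal B\,\|(I-P)s\|^2.\tag{A.2}$$

Let $\hat u=Z^\top\hat s$, so that $\|\hat u\|^2\ge n\mathcal B/2$. Choose the sign of $s^*$ so that $u^\top\hat u\ge0$. By (A.2), the angle $\vartheta$ between $u$ and $\hat u$ has $\sin^2\vartheta\le\|W^\top\hat s\|^2/\|\hat u\|^2\le4\theta\le1/2$. Let $\tilde s$ be the sign vector of $A\hat s=Z\hat u$, and let $\tilde a=\tilde s^\top s^*/n$. From $\tilde s^\top Z\hat u\ge s^{*\top}Z\hat u$ and (A.2),
$$(1-\tilde a)\sqrt{n\mathcal B}\cos\vartheta\le\|W^\top\tilde s\|\le\sqrt{2\theta n\mathcal B(1-\tilde a^2)}.$$
Hence $1-\tilde a\le8\theta$, and $d(X,\tilde X)\le4\theta$. □

**Proof of Lemma 1.** (i) Since $Q$ vanishes on $H$, the matrix $\Lambda$ is antisymmetric. Invariance under $T_\lambda$ gives $\Lambda_{ij}=\lambda^{\gamma_i+\gamma_j}\Lambda_{ij}$ for each block. As $|\gamma_i+\gamma_j|\le4$, a block vanishes unless $\gamma_i+\gamma_j=0$. Take $\Gamma=\Lambda_{21}$ and $\Theta=\Lambda_{43}$.

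(ii) The subspace is invariant under $\tau_e$ exactly when $\Theta M_e(u)=R_e(u,\Gamma u)$ for all $u$. Both sides are forms of degree $5<p$, so we may compare coefficients. The coefficient of $\mathfrak m_e$ is zero on the left, which gives the constraints of batch $e$. Every other monomial $\mathfrak m$ determines column $(e,\mathfrak m)$ of $\Theta$. □

**Proof of Lemma 2.** The function $g$ satisfies (a) and (b); in particular, $\hat g$ is real. By Parseval's identity, (c) and (b),
$$\mu(S)=\langle g,f\rangle=\langle\hat g,f\rangle\le\|\hat g\,\mathbf 1_{Q=0}\|,\qquad\|\hat g\,\mathbf 1_{Q=0}\|^2=\frac1p\sum_{\lambda\in\mathbb F}\sum_v\omega^{\lambda Q(v)}|\hat g(v)|^2.$$
For $\lambda=0$ the inner sum is $\mu(S)$. For $\lambda\ne0$, summing first over $y$ shows that
$$\sum_v\omega^{\lambda Q(v)+[v,w]}=q\,\omega^{-Q(w)/\lambda}.$$
On the support of $g$ we have $Q(w-w')=-[w,w']$. The inner sum therefore equals
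$$q^{-1}\sum_{w,w'}g(w)g(w')\,\omega^{[w,w']/\lambda}=\langle g,\hat g\rangle,$$
where the last step uses (a). This proves (4). Next, $|\langle g,\hat g\rangle|\le\|g\|_1^2/q\le|S|\mu(S)/q$, which gives (5).

The points with $qf(v)^2>\sqrt p$ form a cone of size at most $q/\sqrt p$. By (5), its mass is at most $2/\sqrt p$. Any $5q/p$ other points have mass at most $5/\sqrt p$. □

**Proof of Lemma 3.** We use three standard results [26]. For a finite subset $S$ of an abelian group, let $E(S)$ count the solutions of $v_1+v_2=v_3+v_4$ in $S$, and let $jS$ be the $j$-fold sumset.

- *Balog–Szemerédi–Gowers.* If $E(S)\ge c|S|^3$, some $S'\subset S$ has $|S'|\ge c'|S|$ and $|S'+S'|\le|S'|/c'$, where $c'>0$ depends only on $c$.
- *Plünnecke–Ruzsa.* If $|S+S|\le C|S|$, then $|jS-jS|\le C^{2j}|S|$.
- *Cauchy–Davenport.* Nonempty sets $I,I'\subset\mathbb F_p$ satisfy $|I+I'|\ge\min(p,|I|+|I'|-1)$.

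Below, the positive constants $c_1,c_2,c_3$ depend only on $C$ and $\eta$.

*Step 1: many additive quadruples.* Consider the cone
$$S_1=\{v\in S:\ \eta/(4C)\le qf(v)^2\le4/\eta\}.$$
The points of $S$ below the lower limit have mass at most $\eta/4$. Those above the upper limit form a cone of size at most $\eta q/4$, whose mass is at most $\eta/4+1/p$ by (5). For $p\ge12/\eta$ we get $\mu(S_1)\ge\eta/3$, and hence $|S_1|\ge\eta^2q/12$.

Let $g=f\mathbf 1_{S_1}$. By (4) and Hölder's inequality,
$$\eta^2/12\le|\langle g,\hat g\rangle|\le\|g\|_{4/3}\|\hat g\|_4\le(Cq)^{1/4}\|\hat g\|_4.$$
On the other hand,
$$\|\hat g\|_4^4=q^{-2}\sum_{v_1+v_2=v_3+v_4}g(v_1)g(v_2)g(v_3)g(v_4)\le\frac{16\,E(S_1)}{\eta^2q^4}.$$
So $E(S_1)\ge c_1|S_1|^3$. We obtain $S_2\subset S_1$ with $|S_2|\ge c_2|S_1|$ and $|jS_2-jS_2|\le c_2^{-2j}Cq$ for all $j$.

*Step 2: many full lines.* Define
$$H_j=\{v:\ \lambda v\in jS_2-jS_2\text{ for all }\lambda\in\mathbb F\}.$$
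These are nested cones containing 0, with $H_i+H_j\subset H_{i+j}$ and $|H_j|\le c_2^{-2j}Cq$.

Let $I_v=\{\lambda\ne0:\lambda v\in S_2\}$. Since $S_1$ is a cone, the average of $|I_v|$ over $v\in S_1$ is at least $c_2(p-1)$. So $|I_v|\ge c_2(p-1)/2$ for at least $c_2|S_1|/2$ points $v\in S_1$. Fix $j=\lceil2/c_2\rceil$. For these points and large $p$, Cauchy–Davenport gives $jI_v-jI_v=\mathbb F$, so $v\in H_j$. Thus $|H_j\cap S_1|\ge c_3q$.

*Step 3: a subspace.* Suppose that $v\in H_{4j}\setminus H_{2j}$. The $p$ sets $H_j+\lambda v$ are disjoint, because otherwise a nonzero multiple of $v$ would lie in $H_j-H_j\subset H_{2j}$. They all lie in $H_{5j}$. Hence $pc_3\le c_2^{-10j}C$, which is false for large $p$.

Therefore $H_{4j}=H_{2j}$, and $H=H_{2j}$ is a subspace. Its size is a power of $p$ between $c_3q$ and $c_2^{-4j}Cq$, so its dimension is $m$ for large $p$. Finally, $\mu(S\cap H)\ge c_3\eta/(4C)$. □

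**Proof of Lemma 4.** By the Schwartz–Zippel bound, a nonzero polynomial of degree at most 5 on $H$ has at most $5q/p$ zeros. By Lemma 2, these zeros have mass at most $7/\sqrt p<c$. All the mass lies on the zeros of $Q$, so $Q$ vanishes on $H$.

Let $\mathcal L$ be the family of $m$-dimensional subspaces of mass at least $c$. By (5), two of them intersect in mass at most $2/p$. If there were $j=\lceil2/c\rceil$ of them, their union would have mass at least $jc-j^2/p>1$. So $|\mathcal L|<j$.

By (d), the cyclic group of the maps $T_\lambda$ permutes $\mathcal L$. The stabilizer of $H$ has order at least $(p-1)/j>4$, and a generator gives the required $\lambda$.

It remains to treat $\tau=\tau_e$. The cone $S=\{v:qf(v)^2\ge c/2\}$ has at most $2q/c$ points. The set $\tau H$ has $q$ points and mass at least $c$, so $\mu(\tau H\cap S)\ge c/2$. Let $c'$ be the constant of Lemma 3 for $C=2/c$ and $\eta=c/4$. Apply that lemma repeatedly, each time removing from $S$ the subspace found. After at most $1/c'$ steps, the remaining mass is below $c/4$. Hence one of the subspaces found, say $H'$, satisfies $\mu(\tau H\cap H')\ge cc'/4$.

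If $\tau H\not\subset H'$, some linear form vanishing on $H'$, composed with $\tau$, is a nonzero polynomial of degree at most 5 on $H$. Then $|\tau H\cap H'|\le5q/p$, which contradicts Lemma 2 for large $p$. Since $\tau$ is a bijection, $\tau H=H'$, and $H'\in\mathcal L$ by (d).

Thus $\tau$ permutes $\mathcal L$. Its orbits have size 1 or $p$, and $p>|\mathcal L|$, so $\tau H=H$. □

**Proof of Lemma 5.** First let $g$ be standard normal, and let $\Pr(S)=1-\Phi(a)$. The covariance is largest for $S=\{g>a\}$, so $\operatorname{Cov}(g,\mathbf 1_S)\le e^{-a^2/2}/\sqrt{2\pi}$. Comparing the planar normal measure of a square with that of its circumscribed disk gives $\{2\Phi(a)-1\}^2\le1-e^{-a^2}$. Equivalently, $\operatorname{Var}\mathbf 1_S\ge e^{-a^2}/4$. Hence
$$\operatorname{Cov}(g,\mathbf 1_S)\le\sqrt{2/\pi}\,\sqrt{\operatorname{Var}\mathbf 1_S}.\tag{A.3}$$

If the lemma were false, there would be counterexamples $(h_i,S_i)$ with $r_0\to\infty$, $b_0\to0$ and $\operatorname{Var}h_i\to\varsigma^2\le1$. The moments of $h_i$ up to order $r_0$ are those of a sum of independent terms. Each fixed cumulant of order at least 3 is therefore $O(b_0)$. So $h_i$ converges to $\varsigma g$ in distribution and in all moments.

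It follows that, on an extension of its probability space, $h_i$ can be coupled to a standard normal $g_i$ with $\|h_i-\varsigma g_i\|_{L^2}\to0$. For large $i$, (A.3) and the Cauchy–Schwarz inequality contradict the choice of $S_i$. □

**Proof of Lemma 6.** Take $\epsilon'>0$ with $(\sqrt{2/\pi}+2\epsilon')^2\le2/\pi+\epsilon$, and let $r_0,b_0$ be given by Lemma 5 for $\epsilon'$. Choose $r>r_0$, then $\eta$ with $K\eta\le b_0^2$ and $2\eta\le\epsilon'^2$, and then $p$ as in Theorem 3.

Let $\psi_1,\dots,\psi_{K-1}$ be centered and orthonormal for the uniform distribution on $\{1,\dots,K\}$. For arbitrary real functions $f,f'$, pairwise independence gives
$$\langle h_{f,\psi_j},h_{f',\psi_{j'}}\rangle=|\Omega|\,\langle f,f'\rangle\,\mathbf 1\{j=j'\}.$$
So any $h$ in the range of $A_\perp$ has the form $\sum_jh_{f_j,\psi_j}$, with each $f_j\in\mathcal V$ orthogonal to $\mathbf 1_U$. Put $\varsigma_x^2=\sum_j\|(f_j)_x\|^2$, so that $\|h\|^2=|\Omega|\sum_x\varsigma_x^2$.

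In each $f_j$, set to zero the entries in its exceptional set from Theorem 3, including those on $U$. Let $h'$ be the resulting vector. Then $\|h-h'\|\le\sqrt{2\eta}\,\|h\|\le\epsilon'\|h\|$.

Partition the data into the cells $\{(x,\xi):\xi_{\Lambda x}=k\}$, one for each $x$ and $k$. Each cell has $|\Omega|/K$ points. Within a cell, the labels $\xi_y$ with $y\ne\Lambda x$ are uniform and $(r-1)$-wise independent. There, $h'$ is a sum of centered functions of these labels. Its variance is at most $\varsigma_x^2$, and each term is at most $\sqrt{K\eta}\,\varsigma_x$ in absolute value, since $\sum_j\psi_j(k)^2=K-1$.

Apply Lemma 5 to $h'/\varsigma_x$ in each cell with $\varsigma_x>0$, and sum using the Cauchy–Schwarz inequality:
$$\langle h',\mathbf 1_S\rangle\le(\sqrt{2/\pi}+\epsilon')\,\|h\|\Big(\sum_{\text{cells}}\frac{|\Omega|}K\operatorname{Var}_{\text{cell}}\mathbf 1_S\Big)^{1/2}\le(\sqrt{2/\pi}+\epsilon')\,\|h\|\,\|(I-P)\mathbf 1_S\|.$$
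The last inequality holds because the cells refine the clusters. Finally, $Ph=Ph'=0$, so $\langle h-h',\mathbf 1_S\rangle\le\epsilon'\|h\|\,\|(I-P)\mathbf 1_S\|$. Adding the two bounds and taking $h=A_\perp\mathbf 1_S$ gives (7). □
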